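# THE POLYNOMIAL APPROXIMATION BARRIER FOR ARBITRARY FEATURES AND CONVEX LOSSES UNDER STRUCTURED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural classifiers are trained with the logistic or hinge loss, yet the sharp lower bounds that separate them from arbitrary kernels concern the squared loss. Comparable bounds for classification restrict either the kernel or the norm of the predictor. We remove both restrictions for every nonnegative convex loss. For a sparse target on the hypercube, we prove that any kernel with $n\ll(d/\log d)^t$ samples is asymptotically no better than the best polynomial of degree below $t$, even when its coefficients minimize the population risk. We then treat anisotropic inputs whose relevant directions have variances $d^{\alpha_j}$ and unknown orientation. Here we determine the limiting risk of the best possible set of $d^\gamma$ features: it is that of the best polynomial of weighted degree below $\gamma$, where direction $j$ has weight $1-\alpha_j$. For hinge and logistic losses, the same characterization holds for Gaussian multi-index models with $\alpha_j<1/2$. All the lower bounds follow from one inequality for low-rank matrices with unbounded entries.

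## 1 INTRODUCTION

We study predictors that are linear in $r$ features:

$$f(z)=\sum_{i=1}^r\beta_i\varphi_i(z),\qquad z\in\mathbb R^d,\quad \beta\in\mathbb R^r,\tag{1}$$

where the $\varphi_i$ are chosen without knowledge of the target. Random features and networks in the lazy regime have this form. So does a kernel method with $r=n$ samples and $\varphi_i=K(\cdot,z^{(i)})$, provided the inputs carry no information on the target. A lower bound for (1) therefore quantifies the benefit of feature learning.

Under the squared loss such bounds are well understood. Rotationally invariant kernels with $n\ll d^t$ samples fit at most a polynomial of degree below $t$ (Ghorbani et al., 2019; see also Donhauser et al., 2021). This is the *polynomial approximation barrier*. Dimension arguments extend it to arbitrary kernels, on average over the target (Kamath et al., 2020; Hsu, 2021; Abbe et al., 2022).

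The standard benchmark for feature learning, however, is a classification problem. Mean-field networks trained with the logistic loss learn $k$-sparse parity from about $d$ samples (Wei et al., 2019, for $k=2$; Suzuki et al., 2023). Regression bounds do not prevent a kernel from doing the same. A heavy-tailed predictor can have the correct sign everywhere, and negligible logistic risk, while being almost orthogonal to the label.

Existing results exclude such predictors by assumption. Wei et al. (2019) and Nitanda et al. (2024) restrict the kernel. Daniely and Malach (2020) and Barak et al. (2022) bound the norm of the predictor, although logistic risk minimization on separable data sends this norm to infinity. Without either assumption, Forster's (2002) theorem gives dimension $\Omega(d^{k/2})$ for classifying all parities without error, and Kamath et al. (2020) obtain $\Omega(d)$ at constant error.

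**Fixed features under structured data.** Anisotropy can help both adaptive and non-adaptive methods. When the relevant directions have variance $d^\alpha$, Ghorbani et al. (2020) identified the effective dimension $d_{\rm eff}=d^{1-\alpha}$ for particular kernels and random feature models under the squared loss. Nitanda et al. (2024) showed that the mean-field Langevin dynamics classifies $k$-parity from about $d_{\rm eff}$ samples, whereas a class of inner-product kernels needs about $d^{\lfloor(1-\alpha)k\rfloor}$. This leaves open how much better-designed features could gain. The dimension argument does not apply directly, even for the squared loss, because the input distribution now changes with the target.

### 1.1 OUR CONTRIBUTIONS

We impose no smoothness, symmetry or boundedness on the features in (1), and no constraint on $\beta$.

- The polynomial approximation barrier holds for every kernel, every sparse target on the hypercube and every nonnegative convex loss (Theorem 1). The exponent and the limiting risk are both optimal.
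- On spiked data of unknown orientation, a monomial in the directions $J$ costs $\prod_{j\in J}d^{1-\alpha_j}$ features. No feature map improves on the best combination of affordable monomials (Theorem 2), and random projections attain it.
- The characterization extends to classification in Gaussian multi-index models (Theorem 3). For isotropic Gaussian inputs it again covers every kernel.

| data | method | loss | norm bound | lower bound | reference |
|---|---|---|---|---|---|
| Isotropic | any kernel | squared | no | $n\gtrsim d^k$ | Hsu (2021) |
| | any features | hinge | yes | $r\gtrsim d^k$ | Barak et al. (2022) |
| | any features | zero error | no | $r\gtrsim d^{k/2}$ | Forster (2002) |
| | **any kernel** | **any convex** | **no** | $n\gtrsim d^k$ | **Theorem 1** |
| Spiked | inner-product kernels | 0–1 | no | $n\gtrsim d^{\lfloor(1-\alpha)k\rfloor}$ | Nitanda et al. (2024) |
| | **any features** | **any convex** | **no** | $r\gtrsim d^{(1-\alpha)k}$ | **Theorem 2** |

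Table 1: Lower bounds for $k$-sparse parity with fixed $k$, up to factors $d^{o(1)}$. Here $n$ is the sample size and $r$ is the number of features.

## 2 PROBLEM SETTING

**Sparse targets.** We use the data model of Nitanda et al. (2024) with a general label. The overall scale of the input is immaterial, since the features are arbitrary.

**Definition 1 (Sparse target under linear transformation).** *The input is $z=Ax$, where $A$ is invertible and $x$ is uniform on $\{\pm1\}^d$. The conditional law of the label $y$ depends only on $u=x_S$, where $S$ is a tuple of $k\le d/2$ distinct coordinates.*

**Example 1 (Unknown support).** *The matrix $A$ is fixed and $S$ is uniformly random.*

**Example 2 (Spikes of unknown orientation).** *We take $S=(1,\dots,k)$ and $A=O\Theta$. Here $O$ is a Haar orthogonal matrix and $\Theta=\mathrm{diag}(\sqrt{\theta_1},\dots,\sqrt{\theta_k},1,\dots,1)$ for positive integers $\theta_j$.*

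**Loss and features.** Let $L(u,a)$ be the expected loss of predicting $a$, conditionally on $u$. We assume only that $L(u,\cdot):\mathbb R\to[0,\infty)$ is convex. Write

$$\mathcal R(f)=\mathbb E_x L(u,f(z)),\qquad L_0=\sup_uL(u,0).$$

A *non-adaptive space* is a finite-dimensional space $V$ of Borel functions on $\mathbb R^d$. It may be random, but is independent of $S$ and $O$. We bound $\mathbb E\inf_{f\in V}\mathcal R(f)$, so the coefficients may use complete knowledge of the target.

In Example 1, $\mathrm{span}\{K(\cdot,z^{(i)})\}_{i\le n}$ is non-adaptive for every kernel $K$. Example 2 also describes axis-aligned spikes, provided the law of $V$ is rotationally invariant. This covers the random and tangent features of networks of any depth whose first layer is fully connected with i.i.d. Gaussian weights.

**Polynomial benchmark.** Let $\mathcal D$ be a nonempty family of subsets of $[k]$ that is closed under taking subsets. Let $\partial\mathcal D$ consist of the minimal sets outside $\mathcal D$. Define

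$$\mathcal P_{\mathcal D}=\mathrm{span}\Big\{\prod_{j\in J}u_j:J\in\mathcal D\Big\},\qquad L^*(\mathcal D)=\inf_{p\in\mathcal P_{\mathcal D}}\mathbb E_uL(u,p(u)).$$

We write $L^*_{<t}$ when $\mathcal D=\{J:|J|<t\}$.

## 3 LOW-RANK MATRICES UNDER CONVEX LOSS

Take $m$ blocks of sizes $D_1,\dots,D_m$. A *pointer* $S\in I=\prod_j[D_j]$ selects one position in each block. A *string* $\xi$ assigns a sign $\xi_{j,i}$ to each position. Together they determine $\xi_S=(\xi_{j,S_j})_{j\le m}\in\{\pm1\}^m$. This is a pattern matrix construction in the sense of Sherstov (2011).

**Proposition 1.** *Let $L$ be a nonnegative convex loss on $\{\pm1\}^m\times\mathbb R$, and let $\mathcal D$ be a family of subsets of $[m]$ as above. Let $r\ge1$ and $\Lambda\ge\max\{1,2\log|I|\}$. Every real matrix $F(S,\xi)$ of rank at most $r$ satisfies, for independent uniform $S$ and $\xi$,*

$$\mathbb E_{S,\xi}\,L(\xi_S,F(S,\xi))\ \ge\ L^*(\mathcal D)-11L_0\,\rho^{1/3},\qquad \rho=r\sum_{J\in\partial\mathcal D}\prod_{j\in J}\frac{\Lambda}{D_j}.$$

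The proof is in Appendix A. Convex duality gives a function $\psi$ orthogonal to $\mathcal P_{\mathcal D}$ that certifies $L^*(\mathcal D)$. We must show that the sum of $\psi(\xi_S)F(S,\xi)$ is small relative to the sum of its absolute values. The entries of $F$ may have very different scales, and $\psi$ may vanish exactly where they are large. Work on exact sign representation has addressed the second difficulty by constructing smooth dual functions (Razborov and Sherstov, 2010; see Bun and Juvekar, 2026, for recent developments). Here the loss dictates $\psi$, so we proceed as follows.

1. We multiply $\psi F$ by the full parity, which turns the high degrees of $\psi$ into low degrees. This device is familiar from Aspnes et al. (1994).
2. We shrink a few rows so that all leverage scores become small, adapting Cohen et al. (2015) and the rescaling idea of Forster (2002).
3. We bound a projection of the parity in $\ell_\infty$, as Cohen and Peng (2015) do for independent signs. Averaging projections over random subgrids lets us apply hypercontractivity without a loss exponential in $m$.

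The matrix $F$ can be read in two ways. For Example 1, pointers are targets and strings are inputs. For Example 2 we reverse these roles.

## 4 MAIN RESULT: THE BARRIER FOR ARBITRARY FEATURES

### 4.1 SAMPLE COMPLEXITY OF ARBITRARY KERNELS

**Theorem 1.** *In Example 1, let $1\le t\le k$. Every non-adaptive space of dimension at most $r$ satisfies*

$$\mathbb E\inf_{f\in V}\mathcal R(f)\ \ge\ L^*_{<t}-11L_0\Big[r\Big(\frac{4k^3\log d}{d}\Big)^t\Big]^{1/3}.$$

*In particular, this holds with $r=n$ for every kernel method using $n$ samples.*

**Corollary 1.** *Fix $k$, $L$ and a non-integer $\gamma>0$, and let $n=\lfloor d^\gamma\rfloor$. Then*

$$\lim_{d\to\infty}\ \inf_K\ \mathbb E\inf_{\beta\in\mathbb R^n}\mathcal R\Big(\sum_i\beta_iK(\cdot,z^{(i)})\Big)=L^*_{<\lceil\gamma\rceil}.$$

The proofs are in Appendix B. We note the following consequences.

- For parity and a convex loss $\ell(yf)$, Jensen's inequality gives $L^*_{<k}=\ell(0)$. With fixed $k$ and $n\ll(d/\log d)^k$, no kernel is asymptotically better than the zero predictor.
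- The limiting curve differs from that of regression. Let $y=1$ if $u_1=1$, and $y=u_2u_3$ otherwise. The optimal logistic risk is the entropy of $y$ for $\gamma<1$, is $\frac12\log2$ for $1<\gamma<2$, and is $0$ for $\gamma>2$. Vanishing squared loss requires $\gamma\ge3$.
- The bound is non-asymptotic, so $k$ and $t$ may grow with $d$. For the absolute loss, polynomial approximation is also known to characterize agnostic statistical query complexity (Dachman-Soled et al., 2015), up to a constant in the exponent.

### 4.2 NUMBER OF FEATURES FOR ANISOTROPIC DATA

**Theorem 2.** *In Example 2, for every $\mathcal D$, every non-adaptive space of dimension at most $r$ satisfies*

$$\mathbb E\inf_{f\in V}\mathcal R(f)\ \ge\ L^*(\mathcal D)-11L_0\Big[r\sum_{J\in\partial\mathcal D}\prod_{j\in J}\frac{4k^2\theta_j\log d}{d}\Big]^{1/3}.$$

The proof, in Appendix C, builds about $\prod_j(d/\theta_j)$ inputs that belong simultaneously to many differently oriented data distributions. The orientations are indexed by strings and the inputs by pointers.

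Now set $\theta_j=\lceil d^{\alpha_j}\rceil$ with $\alpha_j\in[0,1]$. Define the *cost* of the monomial $u^\nu=\prod_ju_j^{\nu_j}$ by

$$c(\nu)=\sum_{j=1}^k\nu_j(1-\alpha_j).$$

**Corollary 2.** *Fix $k$, the $\alpha_j$, and a loss $L$ that is Lipschitz in its second argument. Suppose $\gamma>0$ is not the cost of a multilinear monomial. Let $\mathcal D_\gamma$ index the multilinear monomials of cost below $\gamma$. Then*

$$\lim_{d\to\infty}\ \inf_{\dim V\le d^\gamma}\ \mathbb E\inf_{f\in V}\mathcal R(f)=L^*(\mathcal D_\gamma).$$

The matching construction is in Appendix E. Consider parity in the spiked model of Nitanda et al. (2024), where $k^*$ relevant coordinates have variance of order $d^\alpha$. The optimal logistic risk drops from $\log2$ to $0$ at

$$r=d^{(1-\alpha)k^*+k-k^*+o(1)}.$$

When $k^*=k$ this is $d_{\rm eff}^k$, up to $d^{o(1)}$. Thus the effective dimension governs all non-adaptive features. By contrast, $O(k)$ neurons aligned with the target represent it exactly.

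## 5 GAUSSIAN MULTI-INDEX MODELS

We keep Example 2 but take $x\sim N(0,I_d)$. The label $y\in\{\pm1\}$ has an arbitrary fixed conditional law given $u=(x_1,\dots,x_k)$. Let $L(u,a)=\mathbb E[\ell(ya)\mid u]$, where $\ell$ is convex, Lipschitz and non-increasing, with $\ell(v)\ge v_-:=\max\{-v,0\}$. The hinge and logistic losses qualify.

**Theorem 3.** *Let $\theta_j=\lceil d^{\alpha_j}\rceil$ with $\alpha_j\in[0,1/2)$. Suppose $\gamma>0$ is not the cost of any monomial, and let $\mathcal P_\gamma=\mathrm{span}\{u^\nu:\nu\in\mathbb N_0^k,\ c(\nu)<\gamma\}$. Then*

$$\lim_{d\to\infty}\ \inf_{\dim V\le d^\gamma}\ \mathbb E\inf_{f\in V}\mathcal R(f)=\inf_{p\in\mathcal P_\gamma}\mathbb E\,\ell(yp(u))=:L^*_\gamma.$$

The proof is in Appendices D and E. When all $\alpha_j=0$, the training inputs are independent of $O$, so the lower bound covers every kernel with at most $d^\gamma$ samples. Some restriction on $\alpha_j$ is needed. For $k=1$ and $\alpha_1>1/2$, the single feature $\|z\|^2$ already reveals $u_1^2$.

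## 6 IMPLICATIONS FOR THE CLASSIFICATION ERROR

The lower bounds also identify the predictors that attain them.

**Corollary 3.** *In the regime of Corollary 1 or 2, suppose each $L(u,\cdot)$ is strictly convex and the polynomial benchmark $L^*$ is attained at $p^*$. If $\hat f\in V$ satisfies $\mathbb E\mathcal R(\hat f)\to L^*$, then $\hat f(z)-p^*(u)\to0$ in probability. If moreover $p^*$ has no zero on $\{\pm1\}^k$, the expected classification error of $\hat f$ converges to that of $p^*$.*

For parity below the threshold, $p^*=0$. Hence any predictor with expected logistic risk at most $\log2+o(1)$ tends to zero in probability.

We do not prove a constant lower bound on the 0–1 error of every predictor in an arbitrary $V$. Such bounds are tied to open problems on depth-two threshold circuits (Alman and Williams, 2017; Kamath et al., 2020). Also, on spiked data the sections $K(\cdot,z^{(i)})$ depend on $O$, so our bounds there count features and not samples. The 0–1 bound of Nitanda et al. (2024) is therefore complementary to ours.

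## 7 CONCLUSION

We determined the limiting risk of non-adaptive features on sparse targets under convex losses, away from the critical exponents. Polynomials are optimal, and anisotropy lowers the cost of direction $j$ from $d$ to $d/\theta_j$. It remains open (i) to remove the logarithmic factors and describe the critical regime $r\asymp d^t$, and (ii) to find the sample complexity of arbitrary kernels on spiked data.

## REFERENCES

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. The merged-staircase property. *COLT*, 2022.

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022.

M. Bun and M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

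M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.

K. Donhauser, M. Wu, and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*, 2021.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. arXiv:1904.12191, 2019.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. When do neural networks outperform kernel methods? *NeurIPS*, 2020.

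D. Hsu. Dimension lower bounds for linear approaches to function approximation. 2021; arXiv:2508.13346.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

A. Nitanda, K. Oko, T. Suzuki, and D. Wu. Improved statistical and computational complexity of the mean-field Langevin dynamics under structured data. *ICLR*, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Razborov and A. Sherstov. The sign-rank of AC$^0$. *SIAM J. Comput.*, 2010.

A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

T. Suzuki, D. Wu, K. Oko, and A. Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. *NeurIPS*, 2023.

C. Wei, J. D. Lee, Q. Liu, and T. Ma. Regularization matters: generalization and optimization of neural nets vs their induced kernel. *NeurIPS*, 2019.

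---

# Appendix

We use two standard facts about a multilinear polynomial $g$ in independent uniform signs (O'Donnell, 2014, Chapter 9):

$$\|g\|_p^2\le\sum_J(p-1)^{|J|}\hat g(J)^2\quad(p\ge2),\qquad\qquad\|g\|_2\le e^{\deg g}\|g\|_1.\tag{2}$$

Products of vectors are taken coordinatewise.

## A PROOF OF PROPOSITION 1

**Lemma 1.** *Let $W$ be a random subspace of $\mathbb R^I$ taking finitely many values, and let $\tau>0$. There is a deterministic $c\in[0,1]^I$, with at most $\mathbb E[\dim W]/\tau$ entries different from $1$, such that the orthogonal projection $\Pi$ onto $cW$ satisfies $\mathbb E\,\Pi(S,S)\le\tau$ for all $S$.*

*Proof.* Write $W=\{(\langle a_S,v\rangle)_S:v\in\mathbb R^{\dim W}\}$, where the $a_S$ depend on $W$. For $\lambda>0$ and $h\in[0,\infty)^I$, set

$$G=\lambda\,\mathrm{Id}+\sum_Se^{-h_S}a_Sa_S^\top,\qquad\Phi(h)=\mathbb E\log\det G+\tau\sum_Sh_S.$$

The function $\Phi$ is continuous and coercive, so it has a minimizer. At a minimizer, put $c_S=e^{-h_S/2}$ and $l_S=c_S^2a_S^\top G^{-1}a_S\in[0,1]$.

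Since $\partial_S\Phi=\tau-\mathbb El_S$, we have $\mathbb El_S\le\tau$, with equality whenever $h_S>0$. Also $\sum_Sl_S=\mathrm{tr}(\mathrm{Id}-\lambda G^{-1})\le\dim W$. Hence at most $\mathbb E[\dim W]/\tau$ of the $h_S$ are positive. By Cauchy–Schwarz, for every $v$,

$$c_S^2\langle a_S,v\rangle^2\le l_S\Big(\lambda\|v\|^2+\sum_Tc_T^2\langle a_T,v\rangle^2\Big).$$

Let $\lambda\to0$ along a sequence on which $c$ and all values of $l_S$ converge, and on which $\{S:h_S>0\}$ is constant. In the limit, $Y(S)^2\le l_S\|Y\|_2^2$ for all $Y\in cW$. Thus $\Pi(S,S)\le l_S$. ∎

**Lemma 2.** *Let $F,\Lambda,\rho$ be as in Proposition 1, let $\psi:\{\pm1\}^m\to\mathbb R$ be orthogonal to $\mathcal P_{\mathcal D}$, and let $\varepsilon>0$. There are $c\in[0,1]^I$ and a set $\mathcal G$ of strings such that $\mathbb P_S(c_S\ne1)\le e^2\rho/\varepsilon^2$, $\mathbb P(\xi\notin\mathcal G)\le1/|I|$, and*

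$$\sum_Sc_S\,\psi(\xi_S)F(S,\xi)\le\varepsilon\sum_Sc_S\,|\psi(\xi_S)F(S,\xi)|\qquad\text{for all }\xi\in\mathcal G.$$

*Proof.* Let $\chi_\xi(S)=\prod_j\xi_{j,S_j}$ and $q=1/\Lambda$.

**Step 1: a common subspace.** The Fourier expansion of $\psi$ gives

$$\chi_\xi(S)\psi(\xi_S)=\sum_{J\notin\mathcal D}\hat\psi(J)\prod_{j\notin J}\xi_{j,S_j}.$$

Each $J\notin\mathcal D$ contains a member of $\partial\mathcal D$. Let $U\subset\mathbb R^I$ be spanned by the products $vg$, where $v$ is a column of $F$ and $g$ depends only on $(S_j)_{j\notin J}$ for some $J\in\partial\mathcal D$. Then $S\mapsto\chi_\xi(S)\psi(\xi_S)F(S,\xi)$ belongs to $U$ for every $\xi$.

**Step 2: averaged projections.** Form $B_j\subset[D_j]$ by retaining each position independently with probability $q$, and put $B=\prod_jB_j$. Then

$$\mathbb E\dim(\mathbf 1_BU)\le r\sum_{J\in\partial\mathcal D}\prod_{j\notin J}qD_j=q^m|I|\rho.$$

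Apply Lemma 1 to $W=\mathbf 1_BU$ with $\tau=q^m\varepsilon^2/e^2$. This gives $c$ with the stated bound on $\mathbb P_S(c_S\neq1)$.

Let $\Pi_B$ be the orthogonal projection onto $c\mathbf 1_BU$, and define the symmetric matrix $\bar\Pi=q^{-m}\mathbb E\Pi_B$. For $Y\in cU$ we have $\Pi_BY=\mathbf 1_BY$. Consequently $\bar\Pi Y=Y$.

Let $\Delta(S,T)$ be the number of blocks in which $S$ and $T$ differ. The entry $\Pi_B(S,T)$ vanishes unless $S,T\in B$, an event of probability $q^{m+\Delta(S,T)}$. Cauchy–Schwarz gives $\bar\Pi(S,T)^2\le q^{\Delta(S,T)-m}\,\mathbb E[\Pi_B(S,T)^2]$. Since $\sum_T\Pi_B(S,T)^2=\Pi_B(S,S)$, we obtain

$$\sum_T\Lambda^{\Delta(S,T)}\bar\Pi(S,T)^2\le q^{-m}\,\mathbb E\Pi_B(S,S)\le\varepsilon^2/e^2.\tag{3}$$

**Step 3: hypercontractivity.** Fix $S$. The signs $\zeta_{j,i}=\xi_{j,i}\xi_{j,S_j}$, for $i\ne S_j$, are independent and uniform, and

$$\chi_\xi(S)\,(\bar\Pi\chi_\xi)(S)=\sum_T\bar\Pi(S,T)\prod_{j:T_j\ne S_j}\zeta_{j,T_j}.$$

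Different $T$ give different monomials, of degree $\Delta(S,T)$. By (2) and (3) with $p=1+\Lambda$, the $L^p$ norm of this polynomial is at most $\varepsilon/e$. Markov's inequality yields

$$\mathbb P\big(|(\bar\Pi\chi_\xi)(S)|>\varepsilon\big)\le e^{-p}\le|I|^{-2}.$$

Hence $\mathcal G=\{\xi:\|\bar\Pi\chi_\xi\|_\infty\le\varepsilon\}$ has probability at least $1-1/|I|$.

For $\xi\in\mathcal G$, let $Y(S)=c_S\chi_\xi(S)\psi(\xi_S)F(S,\xi)$. Step 1 shows that $Y\in cU$. Therefore

$$\langle\chi_\xi,Y\rangle=\langle\chi_\xi,\bar\Pi Y\rangle=\langle\bar\Pi\chi_\xi,Y\rangle\le\varepsilon\|Y\|_1,$$

which is the claim. ∎

*Proof of Proposition 1.* If $\partial\mathcal D$ is empty, then $L^*(\mathcal D)=\mathbb E_u\inf_aL(u,a)$ and the bound is immediate. It is also immediate if $\rho>1$, because $L^*(\mathcal D)\le L_0$. Otherwise $1/|I|\le\rho\le1$. Set $\varepsilon=\rho^{1/3}$.

For $w:\{\pm1\}^m\to\mathbb R$, the function $H(w)=\inf_{p\in\mathcal P_{\mathcal D}}\mathbb E_uL(u,p(u)+w(u))$ is finite and convex. It has a subgradient at zero, so some $\psi$ satisfies

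$$\mathbb E_uL(u,w(u))\ge H(w)\ge L^*(\mathcal D)-\mathbb E[\psi w]\qquad\text{for all }w.$$

Since $H$ is constant on $\mathcal P_{\mathcal D}$, the function $\psi$ is orthogonal to $\mathcal P_{\mathcal D}$. Put $b(u)=\inf_a\{L(u,a)+\psi(u)a\}$, so that $b\le L_0$. Minimizing over each value $w(u)$ gives $\mathbb Eb\ge L^*(\mathcal D)$.

We claim that, with $g=\psi(u)a$,

$$L(u,a)\ge b(u)-2\varepsilon L_0-\frac{g-\varepsilon|g|}{1+\varepsilon}.\tag{4}$$

For $g<0$ this follows from $L\ge b-g$. For $g\ge0$, let $\sigma=(1-\varepsilon)/(1+\varepsilon)$. Nonnegativity gives $L\ge\sigma L\ge\sigma b-\sigma g$, and $(1-\sigma)b\le2\varepsilon L_0$. This proves (4).

Take $c$ and $\mathcal G$ from Lemma 2, and let $F'(S,\xi)=c_S\mathbf 1_{\mathcal G}(\xi)F(S,\xi)$. Average (4) with $u=\xi_S$ and $a=F'(S,\xi)$. Lemma 2 gives $\mathbb E[g-\varepsilon|g|]\le0$, so

$$\mathbb EL(\xi_S,F')\ge L^*(\mathcal D)-2\varepsilon L_0.$$

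By convexity and nonnegativity, $L(u,sa)\le L(u,a)+(1-s)L_0$ for $s\in[0,1]$. Hence

$$\mathbb EL(\xi_S,F)\ge L^*(\mathcal D)-L_0\big(2\varepsilon+e^2\rho/\varepsilon^2+1/|I|\big)\ge L^*(\mathcal D)-(3+e^2)L_0\varepsilon.$$

Finally, $3+e^2<11$. ∎

## B PROOFS OF THEOREM 1 AND COROLLARIES 1 AND 3

*Proof of Theorem 1.* Condition on $V$. Generate $S$ by choosing $k$ random disjoint blocks of size $D=\lfloor d/k\rfloor\ge d/(2k)$, and then one uniform coordinate in each block.

For each $S$, choose any $f_S\in V$. Fix the blocks and the coordinates of $x$ outside them, and let $\xi$ be the coordinates inside. The matrix $F(S,\xi)=f_S(Ax)$ has rank at most $r$. Apply Proposition 1 with $\Lambda=2k\log d$ and $\mathcal D=\{|J|<t\}$, for which

$$\rho=r\binom kt(\Lambda/D)^t\le r(4k^3\log d/d)^t.$$

Average over the fixed quantities and take the infimum over the choices $f_S$. ∎

*Proof of Corollary 1.* Let $t=\lceil\gamma\rceil$. The lower bound follows from Theorem 1 if $t\le k$, and is trivial if $t>k$.

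For the upper bound, let $\phi(x)$ list the $N=O(d^{t-1})$ multilinear monomials of degree below $t$. Take $K(Ax,Ax')=\langle\phi(x),\phi(x')\rangle$. As long as the vectors $\phi(x^{(i)})$ do not span $\mathbb R^N$, some nonzero polynomial of degree below $t$ vanishes on all samples so far. It is nonzero at the next sample with probability at least $2^{-t}$, in which case the rank increases.

The expected number of samples needed to reach rank $N$ is thus at most $2^tN=o(n)$. With probability $1-o(1)$, the kernel sections span all polynomials of degree below $t$. Otherwise we use $f=0$, whose risk is at most $L_0$. ∎

*Proof of Corollary 3.* The loss $\tilde L(u,a)=L(u,(a+p^*(u))/2)$ is nonnegative and convex, and has the same benchmark $L^*$. Apply Theorem 1 or 2 to $\tilde L$. It follows that

$$\Gamma(u,a)=\tfrac12L(u,a)+\tfrac12L(u,p^*(u))-\tilde L(u,a)\ge0$$

satisfies $\mathbb E\,\Gamma(u,\hat f(z))\to0$. By strict convexity, $\Gamma(u,a)$ is positive for $a\ne p^*(u)$. It is nondecreasing as $a$ moves away from $p^*(u)$ in either direction. Since $u$ takes finitely many values, $\hat f(z)-p^*(u)\to0$ in probability. If $p^*$ has no zero, the two signs agree with probability tending to one. ∎

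## C PROOF OF THEOREM 2

The next lemma applies to Example 2 with any law $P$ for $x$.

**Lemma 3.** *Let $\omega$ be an auxiliary random variable and $\mathcal E$ an event determined by it. Suppose vectors $x^S(\xi,\omega)\in\mathbb R^d$, defined on $\mathcal E$, satisfy:*

*(a) the Gram matrix of $(\Theta x^S(\xi,\omega))_{S\in I}$ does not depend on $\xi$;*

*(b) for every $S$ and $\xi$, $\mathbb P_\omega(\mathcal E,\ x^S\in\cdot\,)\le(1+\delta)P(\cdot)$;*

*(c) the first $k$ coordinates of $x^S$ equal $\Psi_\omega(\xi_S)$ for some map $\Psi_\omega$.*

*Then every non-adaptive space of dimension at most $r$ satisfies*

$$(1+\delta)\,\mathbb E\inf_{f\in V}\mathcal R(f)\ge\mathbb E_\omega\Big[\mathbf 1_{\mathcal E}\inf_{\mathrm{rank}\,F\le r}\mathbb E_{S,\xi}L\big(\Psi_\omega(\xi_S),F(S,\xi)\big)\Big].$$

*Proof.* Condition on $V$ and fix $\xi$. By (b), (c) and $L\ge0$, for every $O$ and $f$,

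$$(1+\delta)\mathcal R(f)\ge\mathbb E_\omega\big[\mathbf 1_{\mathcal E}\,\mathbb E_SL\big(\Psi_\omega(\xi_S),f(O\Theta x^S)\big)\big].$$

Take the infimum over $f$, move it inside $\mathbb E_\omega$, and average over $O$.

Two families with the same Gram matrix differ by an orthogonal map. By (a) and Haar invariance, the law of $(O\Theta x^S(\xi,\omega))_S$ given $\omega$ does not depend on $\xi$. We may therefore replace these points by $z_S=O\Theta x^S(\xi^0,\omega)$ for one fixed string $\xi^0$. Averaging over $\xi$ gives

$$(1+\delta)\,\mathbb E\inf_{f\in V}\mathcal R(f)\ge\mathbb E_{O,\omega}\Big[\mathbf 1_{\mathcal E}\,\mathbb E_\xi\inf_{f\in V}\mathbb E_SL\big(\Psi_\omega(\xi_S),f(z_S)\big)\Big].$$

For fixed $(O,\omega)$ and any choices $f_\xi\in V$, the matrix $F(S,\xi)=f_\xi(z_S)$ has rank at most $r$. ∎

*Proof of Theorem 2.* Let $D_j$ be the largest power of two with $\theta_j(D_j-1)\le(d-k)/k$. Maximality and $\theta_j\ge1$ give $d/(2k\theta_j)\le D_j\le d$. Let $H_j$ be a Hadamard matrix of order $D_j$ whose first column consists of ones.

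Define $\bar x^S(\xi)\in\{\pm1\}^d$ as follows.

- Coordinate $j\le k$ equals $\xi_{j,S_j}$.
- For each $j$ and each $i=2,\dots,D_j$, a further $\theta_j$ coordinates equal $\xi_{j,S_j}H_j(S_j,i)$.
- The remaining $d'\ge0$ coordinates equal $1$.

The rows of $H_j$ are orthogonal, so

$$\langle\Theta\bar x^S,\Theta\bar x^T\rangle=d'+\sum_j\theta_j\,\xi_{j,S_j}\xi_{j,T_j}\sum_{i=1}^{D_j}H_j(S_j,i)H_j(T_j,i)=d'+\sum_j\theta_jD_j\mathbf 1\{S_j=T_j\}.$$

Let $\omega$ be uniform on $\{\pm1\}^d$ and put $x^S=\omega\bar x^S$. The Gram matrix is unchanged, and each $x^S$ is uniform. Lemma 3 thus applies with $\delta=0$, $\mathcal E$ the sure event, and $\Psi_\omega(v)=\omega_{1:k}v$.

Sign changes preserve $\mathcal P_{\mathcal D}$, so the loss $L(\Psi_\omega(\cdot),\cdot)$ has benchmark $L^*(\mathcal D)$. Proposition 1 with $\Lambda=2k\log d$ completes the proof. ∎

## D LOWER BOUND IN THEOREM 3

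Fix an integer $M$. For $j\le k$ and $a\le M$, let $w_{j,a}\sim N(0,1/M)$ be independent. For $v\in\{\pm1\}^{[k]\times[M]}$, put $\Psi_w(v)_j=\sum_aw_{j,a}v_{j,a}$. For each fixed $v$, the vector $\Psi_w(v)$ is standard Gaussian.

For $J\subset[k]\times[M]$, let $\nu(J)_j$ count the elements of $J$ with first index $j$. Define

$$\mathcal D=\{J:c(\nu(J))<\gamma\},\qquad L^*_w=\inf_{p\in\mathcal P_{\mathcal D}}\mathbb E_vL(\Psi_w(v),p(v))\in[0,\ell(0)].$$

Every polynomial in $\mathcal P_{\mathcal D}$ has degree below $2\gamma$.

**Lemma 4.** $\liminf_{M\to\infty}\mathbb EL^*_w\ge L^*_\gamma$.

*Proof.* Convolution with a narrow symmetric mollifier approximates $\ell$ uniformly and preserves our assumptions. We may therefore assume that $\ell$ is differentiable.

Suppose first that some nonzero $p\in\mathcal P_\gamma$ has $yp(u)\ge0$ almost surely. Since $p(u)\ne0$ almost surely, scaling $p$ shows that $L^*_\gamma=\inf\ell$. The claim is then trivial. Otherwise, compactness gives $c_0>0$ such that $\mathbb E(yp(u))_-\ge c_0\|p\|_2$ on $\mathcal P_\gamma$.

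For small $\lambda>0$, let $\ell_\lambda(s)=(1-2\lambda)\ell(s)-\lambda s$. This is convex, and $\ell(s)\ge s_-$ implies $\ell(s)\ge\ell_\lambda(s)+\lambda|s|$. On $\mathcal P_\gamma$ we have

$$\mathbb E\ell_\lambda(yp)\ge\big((1-2\lambda)c_0-\lambda\big)\|p\|_2.$$

Hence there is a minimizer $p_\lambda$, whose norm stays bounded as $\lambda\to0$. Its value is at least $(1-2\lambda)L^*_\gamma-\lambda\|p_\lambda\|_2=L^*_\gamma-O(\lambda)$.

By first-order optimality, the bounded variable $\psi=-y\ell_\lambda'(yp_\lambda(u))$ is orthogonal to $\mathcal P_\gamma$. Put $b=\ell_\lambda(yp_\lambda)+\psi p_\lambda$, so that $\mathbb Eb\ge L^*_\gamma-O(\lambda)$. Convexity gives

$$\ell(ya)\ge b-\psi a+\lambda|a|\qquad(a\in\mathbb R).\tag{5}$$

In particular $b\le\ell(0)$.

Now realize $u=\Psi_w(v)$ with $v$ uniform. Let $\mathsf P$ be the orthogonal projection of $L^2(w,v)$ onto the functions that lie in $\mathcal P_{\mathcal D}$ for each $w$. We claim that $\bar\psi=\mathbb E[\psi\mid u]$ satisfies $\|\mathsf P\bar\psi\|_2\to0$ as $M\to\infty$.

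The expansion of $\bar\psi$ in normalized Hermite polynomials $h_\nu(u)$ involves only indices with $c(\nu)>\gamma$. Since $\mathsf P$ is a contraction, it suffices to treat one such $h_\nu$. The variables $X_{j,a}=\sqrt Mw_{j,a}v_{j,a}$ are independent standard Gaussians. Their products $X_J=\prod_{(j,a)\in J}X_{j,a}$ with $\nu(J)=\nu$ are orthonormal, and $\mathsf P$ annihilates them because $J\notin\mathcal D$. Gaussian integration by parts gives $\langle h_\nu,X_J\rangle^2=\prod_j\nu_j!M^{-\nu_j}$. Therefore

$$\|\mathsf Ph_\nu\|_2^2\le1-\prod_j\binom M{\nu_j}\nu_j!M^{-\nu_j}\longrightarrow0,$$

which proves the claim.

Let $\eta(w)=\|\mathsf P\bar\psi\|_{L^2(v)}$, so that $\eta\to0$ in probability. By (5) and (2), every $p\in\mathcal P_{\mathcal D}$ satisfies

$$\mathbb E_vL(\Psi_w(v),p(v))\ge\mathbb E[b\mid w]+\big(\lambda-e^{2\gamma}\eta(w)\big)\|p\|_1.$$

Using $L^*_w\ge0$ and $b\le\ell(0)$ on the event $e^{2\gamma}\eta>\lambda$, we get

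$$\mathbb EL^*_w\ge\mathbb Eb-\ell(0)\,\mathbb P(e^{2\gamma}\eta>\lambda).$$

Let $M\to\infty$ and then $\lambda\to0$. ∎

*Proof of the lower bound in Theorem 3.* Fix $M$ and $\delta>0$, and let $d$ be large. We use $m=kM$ blocks, where block $(j,a)$ has size $D_j=\lfloor d/(4kM\theta_j)\rfloor$. Let $\mathcal E=\{\sum_aw_{j,a}^2\le2\text{ for all }j\}$.

Let $\varrho$ be an independent $\chi^2_{d-k}$ variable conditioned to lie in $[d-C\sqrt d,\,d+C\sqrt d]$. Choose $C=C(\delta)$ so that this interval has unconditioned probability at least $(1+\delta/2)^{-1}$.

The blocks contain at most $d/4$ positions in total. Choose orthonormal vectors $o_0$ and $o_{j,a,i}$ in $\mathbb R^d$, one for each position, and set

$$Z^S=\kappa\,o_0+\sum_{j,a}\sqrt{\theta_jMD_j}\;w_{j,a}\,o_{j,a,S_{j,a}},\qquad U_j(\xi)=\frac1{\sqrt{MD_j}}\sum_{a,i}\xi_{j,a,i}\,o_{j,a,i}.$$

On $\mathcal E$, the sum in $Z^S$ has squared norm at most $d/2$, and this norm does not depend on $S$. We can thus choose $\kappa\ge0$ so that $\|Z^S\|^2=\varrho$ for all $S$. The vectors $U_j(\xi)$ are orthonormal, and

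$$\langle U_j(\xi),Z^S\rangle=\sqrt{\theta_j}\,\Psi_w(\xi_S)_j.$$

Let $Q_\xi$ be a fixed orthogonal map sending $U_j(\xi)$ to $e_j$ for $j\le k$. Let $Q$ be an independent Haar element of the stabilizer of $e_1,\dots,e_k$. Take

$$\omega=(w,\varrho,Q),\qquad x^S=\Theta^{-1}QQ_\xi Z^S.$$

Condition (a) of Lemma 3 holds because $Z^S$ does not depend on $\xi$. Condition (c) holds with the map $\Psi_w$.

It remains to check (b). The first $k$ coordinates $u=\Psi_w(\xi_S)$ are standard Gaussian. Given $w$, the other coordinates are rotationally invariant with squared norm $\varrho-s$, where $s=\sum_j\theta_ju_j^2$. On $\mathcal E$ we have $s\le2M\sum_j\theta_j=o(\sqrt d)$.

The logarithmic derivative of the $\chi^2_{d-k}$ density at $t$ is $(d-k-2)/(2t)-1/2$. This is $O(d^{-1/2})$ when $|t-d|\le2C\sqrt d$. So for large $d$, the density of $\varrho-s$ is at most $1+\delta$ times the $\chi^2_{d-k}$ density. This proves (b).

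Apply Proposition 1 with $r=\lfloor d^\gamma\rfloor$ and $\Lambda=2m\log d$. Each $J\in\partial\mathcal D$ has cost strictly above $\gamma$, so $\rho\to0$. By Lemma 3,

$$(1+\delta)\liminf_{d\to\infty}\ \inf_{\dim V\le d^\gamma}\mathbb E\inf_{f\in V}\mathcal R(f)\ge\mathbb EL^*_w-\ell(0)\,\mathbb P(\mathcal E^c).$$

Let $\delta\to0$ and $M\to\infty$. Since $\mathbb P(\mathcal E^c)\to0$, Lemma 4 gives the result. ∎

## E MATCHING UPPER BOUNDS

The lower bound in Corollary 2 is Theorem 2 with $\mathcal D=\mathcal D_\gamma$. We now prove the upper bounds in Corollary 2 and Theorem 3 together. The construction uses products of independent random projections, in the spirit of Kar and Karnick (2012).

Fix a small $\delta>0$ and a monomial $u^\nu$ of cost below $\gamma$. For each factor $u_j$ of the monomial, counted with multiplicity, draw an independent standard Gaussian matrix $G$ with $d$ columns and $N_j=\lceil d^{1-\alpha_j+\delta}\rceil$ rows. Set

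$$\hat u_j(z)=\frac{\langle GOe_j,\,Gz\rangle}{N_j\sqrt{\theta_j}}.$$

Given $(O,x)$, this has mean $u_j$ and variance

$$\frac{\|z\|^2+\theta_ju_j^2}{N_j\theta_j}\le\frac{2\|z\|^2}{d^{1+\delta}}.$$

Each moment of $\|z\|^2/d$ and of $u$ is bounded uniformly in $d$. The estimates for different factors are conditionally independent, so their product converges to $u^\nu$ in $L^2$.

This product lies in the span of the functions obtained by multiplying one coordinate of each $Gz$. These functions are independent of $O$, and their number is $O(d^{c(\nu)+|\nu|\delta})$. Only finitely many monomials are involved. For small $\delta$ and large $d$, all these functions together span a non-adaptive space $V$ of dimension at most $d^\gamma$.

Thus every fixed polynomial $p$ in the benchmark space is approximated in $L^2$ by elements of $V$. Since the loss is Lipschitz,

$$\limsup_{d\to\infty}\mathbb E\inf_{f\in V}\mathcal R(f)\le\mathbb EL(u,p(u)).$$

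Taking the infimum over $p$ completes the proofs of Corollary 2 and Theorem 3. ∎
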